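# Solvability and Lipschitz Continuity Imply Uniqueness for Smooth Variational Inequalities over Arbitrary Closed Convex Sets in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities and complementarity problems defined by a continuously differentiable transformation on an arbitrary nonempty closed convex subset of a Euclidean space. We prove that if the problem is solvable for every right-hand side and its set-valued solution mapping is Lipschitz continuous, then the solution is always unique. Neither monotonicity nor any regularity of the set is assumed. We characterize these transformations, and their best Lipschitz constants, through the Jacobians of the normal map. This extends the $P$-matrix criterion for Lipschitz solvability, and Robinson's coherent orientation criterion, from polyhedra to all closed convex sets. Locally, the Aubin property implies strong regularity whenever it holds along the segment joining the multiplier to zero.

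## 1. Introduction

Let $\mathbb V$ be an $n$-dimensional Euclidean space, $C\subseteq\mathbb V$ a nonempty closed convex set, and $F:C\to\mathbb V$ a continuous transformation. For $q\in\mathbb V$, the variational inequality $\mathrm{VI}(F,C,q)$ asks for a point $x$ with
$$x\in C,\qquad \langle F(x)+q,\,x'-x\rangle\ge0\quad\text{for all }x'\in C. \tag{1.1}$$
If $C$ is a cone, this is a complementarity problem. The symmetric cone of a Euclidean Jordan algebra is a much studied case. Write $\phi_F(q)$ for the solution set. The transformation has the *Q-property* if $\phi_F(q)$ is never empty, and the *GUS-property* if it is always a singleton. The mapping $\phi_F$ is *Lipschitz continuous with constant $\kappa$* if
$$\phi_F(q_1)\subseteq\phi_F(q_2)+\kappa\|q_1-q_2\|\,B(0,1) \tag{1.2}$$
whenever both solution sets are nonempty.

For a matrix $L$ and $C=\mathbb R^n_+$, the following are equivalent [1–3]:

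(i) all principal minors of $L$ are positive;

(ii) $L$ has the GUS-property;

(iii) $L$ has the Q-property and $\phi_L$ is Lipschitz continuous.

For polyhedral $C$, Robinson [4] replaced (i) by coherent orientation of the normal map, and Gowda and Sznajder [5] proved (iii)⇒(ii). Dontchev and Rockafellar [6] proved the local version: over a polyhedron, the Aubin property implies strong regularity.

Without polyhedrality, (ii) does not imply (iii) [7, Example 4.2]. What remains is to decide whether (iii) implies (ii), and what replaces (i). For monotone linear transformations, Lipschitz continuity was shown to imply uniqueness by Balaji et al. [8] on the semidefinite cone, and by Miao and Chen [7] on symmetric cones. Balaji [9] derived positivity of principal minors from (iii) on symmetric cones. Miao and Chen also asked which nonlinear transformations have Lipschitz solution mappings, and showed that the uniform Cartesian $P$-property is sufficient.

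More recently, the theorem of [6] was extended to local minimizers of second-order cone and semidefinite programs [10, 11]. Ma and Sun [12] then extended it to all $C^2$-cone reducible sets. Their work is the closest to ours. With a global inversion argument it gives (iii)⇒(ii) for such sets, and their index theorem also yields the linear case for cones with a directionally differentiable projection.

There are two obstacles to going further. First, the local theorem is false for general convex sets: a semialgebraic counterexample is given in [12]. Second, the degree argument of [12] needs solutions to be isolated. This comes from a theorem of Fusek [13] that requires directional differentiability, which a metric projection need not have [14]. Isolatedness without that assumption is a question raised for Lipschitz quotient mappings in [15].

In this paper we show that the global theory nevertheless holds for **every** closed convex set when $F$ is continuously differentiable. Theorem 3.1 proves (iii)⇒(ii) and gives a necessary and sufficient Jacobian condition for (iii). For linear transformations this is a sign condition on determinants (Corollary 3.6). Theorem 3.5 gives a local version, in which the Aubin property is assumed along a segment. We also recover the theorem of [12] with reducibility assumed only at the reference point (Corollary 3.7). Section 4 treats cones and shows that the main hypotheses cannot be dropped.

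The proof uses the invariance of the graph of a normal cone mapping under scaling of the normal vector alone. Because of it, the Lipschitz estimate survives when the two variables are magnified at different rates. The limits are maximal monotone graphs, and we argue by induction on their essential dimension, in the manner of Federer's dimension reduction.

Throughout, $B(z,\rho)$ is a closed ball, $\Pi_C$ is the metric projection, and $G_C=\{(x,y):y\in N_C(x)\}$ is the graph of the normal cone mapping. The polar of a cone $K$ is $K^\circ$. For a subspace $T$ we write $P_T=\Pi_T$, and $G_T=T\times T^\perp$. Saying that $F$ is $C^1$ means that it is so on a neighborhood of $C$.

## 2. Preliminaries

The *normal map* of $F$ is $F_C(z)=F(\Pi_Cz)+z-\Pi_Cz$. The relations
$$x=\Pi_Cz,\qquad z=x-F(x)-q \tag{2.1}$$
give a bijection between $\phi_F(q)$ and $F_C^{-1}(-q)$.

*Definition 2.1.* A continuous map $g$ from an open subset of $\mathbb V$ to $\mathbb V$ is *$\kappa$-regular at $\bar z$* if, for some $\delta>0$,
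$$B(g(z),\rho)\subseteq g(B(z,\kappa\rho)) \tag{2.2}$$
whenever $\|z-\bar z\|\le\delta$ and $0<\rho\le\delta$. It is *regular* at $\bar z$ if this holds for some $\kappa$, and *strongly regular* if it is also injective near $\bar z$. It is *globally $\kappa$-regular* if (2.2) holds for all $z\in\mathbb V$ and $\rho>0$.

For locally Lipschitz $F$, regularity of $F_C$ is the Aubin property of $\phi_F$ at the point given by (2.1). Strong regularity means that $\phi_F$ has a single-valued Lipschitz localization there [16, Chapter 3]. Both notions are preserved by local bi-Lipschitz changes of variable. We use two immediate consequences of the definition.

**(R1)** If $g$ is $\kappa$-regular at $\bar z$ and injective near $\bar z$, then
$$\|z-z'\|\le\kappa\|g(z)-g(z')\|\quad\text{for }z,z'\text{ near }\bar z. \tag{2.3}$$

**(R2)** Suppose that $g_k\to g$ locally uniformly, and that $g_k$ satisfies (2.2) for $\|z\|,\rho\le\delta_k$, where $\delta_k\to\infty$. Then $g$ is globally $\kappa$-regular.

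**Lemma 2.2.** *Let $g$ be locally Lipschitz.*

(a) *If $g$ is $\kappa$-regular at $\bar z$ and $e$ has Lipschitz constant at most $1/(2\kappa)$ near $\bar z$, then $g+e$ is $3\kappa$-regular at $\bar z$.*

(b) *If, almost everywhere near $\bar z$, $\det g'$ has constant sign and is bounded away from zero, then $g$ is regular at $\bar z$.*

(c) *Let $g:\mathbb V\to\mathbb V$ be a local homeomorphism. If every path $\gamma:[0,1)\to\mathbb V$ with $g\circ\gamma$ affine is bounded, then $g$ is a homeomorphism onto $\mathbb V$.*

*Proof.* Part (a) is the Lyusternik–Graves theorem [16, Section 3F]. In (b), $g$ has bounded length distortion, possibly after a reflection, and [17, Lemma 4.6] applies; the case $n=1$ is elementary. Part (c) is the line-lifting criterion [18]. □

By (a) and (R1), regularity and strong regularity at $\bar z$ are unaffected by adding a map whose Lipschitz constant on $B(\bar z,\delta)$ tends to zero with $\delta$.

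**Lemma 2.3.** *Let $g$ and $e$ be Lipschitz near $\bar z$, and let $g+te$ be regular at $\bar z$ for all $t$ in an interval $\mathcal I$. If it is strongly regular there for one $t\in\mathcal I$, then it is so for all $t\in\mathcal I$.*

*Proof.* Let $g+t_0e$ be $\kappa$-regular, and let $\ell$ be a Lipschitz constant of $e$. Take an interval $\mathcal I_0$ around $t_0$ with $3\kappa\ell|\mathcal I_0|<1$. Each $g+te$ with $t\in\mathcal I_0$ is $3\kappa$-regular. If one of these maps is injective near $\bar z$, it satisfies (2.3) with constant $3\kappa$, and then all of them are injective near $\bar z$. So the set of strongly regular parameters is open and closed in $\mathcal I$. □

**Lemma 2.4.** *Let $g_k$ be Lipschitz open maps on $\{\|z\|<2\}$ with $g_k(0)=0$. Suppose that each $\det g_k'$ is almost everywhere nonzero and of constant sign. If $g_k$ converges locally uniformly to the restriction of a homeomorphism $g$ of $\mathbb V$, then $g_k$ is injective near $0$ for all large $k$.*

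*Proof.* Let $U$ be the open unit ball and $2\eta=\min_{\partial U}\|g\|>0$. For large $k$ and $\|w\|<\eta$,
$$\deg(g_k,U,w)=\deg(g,U,0)=\pm1.$$
Suppose that such a $w$ has two preimages in $U$. By openness, so does every nearby $w'$. Lipschitz maps preserve null sets. Hence we can choose $w'$ so that, at all its preimages, $g_k$ is differentiable with nonzero determinant of the common sign. These preimages are isolated and each contributes that sign to the degree. This gives $|\deg(g_k,U,w')|\ge2$, a contradiction. □

### Rescaled Monotone Graphs

Let $\mathcal M$ be the set of maximal monotone subsets $\Gamma\subseteq\mathbb V\times\mathbb V$ containing $(0,0)$. We use standard facts from [19, Chapter 12]. The closure of the domain of $\Gamma$ is convex. By Minty's theorem,
$$\Gamma=\{(R_\Gamma z,\;z-R_\Gamma z):z\in\mathbb V\},$$
and $\Gamma\mapsto R_\Gamma$ is a bijection onto the firmly nonexpansive maps fixing $0$. For $\Gamma=G_C$ we have $R_\Gamma=\Pi_C$.

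Locally uniform convergence of $R_\Gamma$ makes $\mathcal M$ compact and metrizable, and agrees with set convergence of graphs. For $r,s>0$ put
$$\Gamma_{r,s}=\{(x/r,\,y/s):(x,y)\in\Gamma\}\in\mathcal M.$$
This graph depends continuously on $(\Gamma,r,s)$. Define
$$\Omega(\Gamma)=\bigcap_{\varepsilon>0}\overline{\{\Gamma_{r,s}:\ r<\varepsilon,\ r/s<\varepsilon\}}.$$
Let $K(\Gamma)$ be the closed convex cone generated by the domain of $\Gamma$.

**Lemma 2.5.** *Let $\Gamma\in\mathcal M$, and let $E$ be the closure of its domain.*

(a) *We have $\Gamma_{r,s}\to G_{E/r}$ as $s\to\infty$, and $G_{E/r}\to G_{K(\Gamma)}$ as $r\to0$.*

(b) *The set $\Omega(\Gamma)$ is connected, is invariant under rescaling, and contains $G_{K(\Gamma)}$.*

(c) *Suppose that $R_\Gamma$ has derivative $D$ at $0$, and let $T=\operatorname{range}D$. Then $G_T\in\Omega(\Gamma)$, and every graph in $\Omega(\Gamma)$ lies in $\mathbb V\times T^\perp$.*

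*Proof.* (a) Suppose a maximal monotone graph has its domain in a closed convex set $E'$ and contains $E'\times\{0\}$. By monotonicity it lies in $G_{E'}$, and by maximality it equals $G_{E'}$. Apply this to any limit point, first with $E'=E/r$ and then with $E'=K(\Gamma)$.

(b) The set $\Omega(\Gamma)$ is a decreasing intersection of compact connected sets. The conditions $r\to0$ and $r/s\to0$ are unchanged when $r$ and $s$ are multiplied by constants. The last assertion follows from (a).

(c) Let $\Lambda\in\mathcal M$ have $R_\Lambda=D$. Then $\Gamma_{r,rs}\to\Lambda_{1,s}$ as $r\to0$, and $\Lambda_{1,s}\to G_T$ as $s\to\infty$. Thus $G_T\in\Omega(\Gamma)$. For every $v$, the point
$$\left(\frac{R_\Gamma(rv)}r,\ \frac{rv-R_\Gamma(rv)}s\right)\in\Gamma_{r,s}$$
tends to $(Dv,0)$ as $r\to0$ and $r/s\to0$. Hence every graph in $\Omega(\Gamma)$ contains $T\times\{0\}$. By monotonicity its second components are orthogonal to $T$. □

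## 3. Main Results

If $F$ is $C^1$ and $\Pi_C$ is differentiable at $z$, the Jacobian of the normal map is
$$M(z)=F'(\Pi_Cz)\,\Pi_C'(z)+I-\Pi_C'(z).$$

**Theorem 3.1.** *Let $C$ be a nonempty closed convex set, let $F$ be $C^1$, and let $\kappa>0$. The following are equivalent:*

(a) *$F$ has the Q-property and $\phi_F$ is Lipschitz continuous with constant $\kappa$;*

(b) *$F$ has the GUS-property and $\phi_F$ is Lipschitz continuous with constant $\kappa$;*

(c) *for almost every $z$, $\det M(z)$ is nonzero with a sign independent of $z$, and*
$$\|\Pi_C'(z)v\|\le\kappa\|M(z)v\|\quad\text{for all }v\in\mathbb V. \tag{3.1}$$

*In that case, (c) holds at every point where $\Pi_C$ is differentiable.*

We first prove a theorem on monotone graphs. For a linear map $\Phi:\mathbb V\times\mathbb V\to\mathbb V$ and $\Gamma\in\mathcal M$, put
$$\Phi_\Gamma(z)=\Phi(R_\Gamma z,\;z-R_\Gamma z).$$
For a subspace $T$, the map $\Phi_{G_T}$ is linear; let $\sigma(T)$ be the sign of its determinant. Let $X(\Gamma)$ and $Y(\Gamma)$ be the spans of the first and second components of $\Gamma$. The *essential dimension* of $\Gamma$ is
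$$m(\Gamma)=\dim X(\Gamma)+\dim Y(\Gamma)-n.$$
These objects are unchanged by rescaling and by translations $\Gamma\mapsto\Gamma-p$ with $p\in\Gamma$.

**Lemma 3.2.** *Suppose that $R_\Gamma$ has derivative $D=R_\Lambda$ at $0$. Assume that $\Phi_{\Lambda_{1,s}}$ is invertible for all $s\ge1$, and that $\Phi_{\Gamma'}$ is a homeomorphism of $\mathbb V$ for all $\Gamma'\in\Omega(\Gamma)$. Then*
$$\operatorname{sign}\det\Phi_\Gamma'(0)=\sigma(X(\Gamma)).$$

*Proof.* The orientation of $\Phi_{\Gamma'}$ is its degree at $0$ on the unit ball. It is locally constant in $\Gamma'$, hence constant on the connected set $\Omega(\Gamma)$. We compute it at two graphs.

Let $T=\operatorname{range}D$. The invertible linear maps $\Phi_{\Lambda_{1,s}}$ join $\Phi_\Lambda=\Phi_\Gamma'(0)$ to the invertible map $\Phi_{G_T}$. So the orientation at $G_T$ is the sign of $\det\Phi_\Gamma'(0)$.

Near a relative interior point of $K(\Gamma)$, the projection onto $K(\Gamma)$ equals $P_{X(\Gamma)}$. So the orientation at $G_{K(\Gamma)}$ is $\sigma(X(\Gamma))$. □

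Let $\mathcal A=\mathcal A(\Phi,\kappa)$ be the set of $\Gamma\in\mathcal M$ such that $\Phi_{\Gamma_{r,s}}$ is globally $\kappa$-regular for all $r,s>0$. It is invariant under rescaling and translation, and it is closed by (R2). In particular, $\Omega(\Gamma)\subseteq\mathcal A$ whenever $\Gamma\in\mathcal A$.

**Theorem 3.3.** *If $\Gamma\in\mathcal A(\Phi,\kappa)$, then $\Phi_\Gamma$ is a homeomorphism of $\mathbb V$.*

*Proof.* The map $\Phi_\Gamma$ is open and onto, so only injectivity has to be proved. By (R2), its derivative is invertible wherever it exists.

There is a symmetry between the two variables. Put $\Gamma^{-1}=\{(y,x):(x,y)\in\Gamma\}$ and $\widetilde\Phi(y,x)=\Phi(x,y)$. Then
$$\Gamma^{-1}\in\mathcal A(\widetilde\Phi,\kappa),\qquad R_{\Gamma^{-1}}=I-R_\Gamma,\qquad \widetilde\Phi_{\Gamma^{-1}}=\Phi_\Gamma. \tag{3.2}$$

Write $X=X(\Gamma)$, $Y=Y(\Gamma)$, $W=Y^\perp$ and $m=m(\Gamma)$. By maximality, $\Gamma$ is invariant under adding elements of $W\times\{0\}$ or $\{0\}\times X^\perp$. Hence $W\subseteq X$, and $S=W\oplus X^\perp$ has codimension $m=\dim X-\dim W$. Moreover, $\Phi_\Gamma$ is linear on $S$ and
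$$\Phi_\Gamma(z+a)=\Phi_\Gamma(z)+\Phi_\Gamma(a)\qquad(z\in\mathbb V,\ a\in S).$$
Since its derivatives are invertible, $\Phi_\Gamma$ is injective on $S$. It therefore induces a continuous open map
$$\bar g:\mathbb V/S\longrightarrow\mathbb V/\Phi_\Gamma(S)$$
between spaces of dimension $m$. The map $\bar g$ is injective exactly when $\Phi_\Gamma$ is, and the same holds for local injectivity at corresponding points.

We use induction on $m$, for all $\Phi$ and $\kappa$ at once. The case $m=0$ is clear. The case $m=1$ holds because a continuous open map of a line is strictly monotone. Let $m\ge2$, and assume the theorem for smaller essential dimensions. Each step below applies to all graphs in $\mathcal A$ of essential dimension $m$.

*Step 1. The sign of $\det\Phi_\Gamma'$ is almost everywhere constant.*

Let $R_\Gamma$ have derivative $D$ at some point, which we translate to $0$. Then $T=\operatorname{range}D$ contains $W$, and $\operatorname{range}(I-D)\subseteq W^\perp$. If $T=W$, it follows that $D=P_W$.

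Suppose that $D\ne P_W$, so that $\dim T^\perp<\dim Y$. By Lemma 2.5(c), every graph in $\Omega(\Gamma)$ lies in $X\times T^\perp$ and thus has essential dimension less than $m$. The induction hypothesis applies to all these graphs. The linear graphs $\Lambda_{1,s}$ belong to $\mathcal A$, so the maps $\Phi_{\Lambda_{1,s}}$ are invertible. Lemma 3.2 now gives the first implication below, and (3.2) gives the second:
$$
\begin{aligned}
D\ne P_W&\ \Longrightarrow\ \operatorname{sign}\det\Phi_\Gamma'=\sigma(X),\\
D\ne P_X&\ \Longrightarrow\ \operatorname{sign}\det\Phi_\Gamma'=\sigma(W).
\end{aligned}\tag{3.3}
$$
At least one of them applies at each differentiability point. If some derivative differs from both $P_W$ and $P_X$, then $\sigma(X)=\sigma(W)$, and the claim follows.

Otherwise $R_\Gamma'=P_W+\chi P_Z$ almost everywhere, where $Z=X\cap Y$ has dimension $m$ and $\chi$ takes values in $\{0,1\}$. We use the rigidity of two gradients without a rank-one connection (cf. [20]). Choose an orthonormal basis whose first $m$ vectors span $Z$. For $i\le m$, the $i$th component $R_i$ of $R_\Gamma$ satisfies $\partial_kR_i=\chi\delta_{ik}$. In the sense of distributions,
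$$\partial_k\chi=\partial_k\partial_iR_i=\partial_i\partial_kR_i=0\qquad(k\ne i).$$
Taking $i=1$ and $i=2$ shows that $\chi$ is constant. Then $\Phi_\Gamma'$ is constant, and the claim follows again.

*Step 2. If $\Phi_{G_{K(\Gamma)}}$ is a homeomorphism, then $\Phi_\Gamma$ is injective near $0$.*

By Lemma 2.5(a), some sequence of rescalings of $\Gamma$ converges to $G_{K(\Gamma)}$. By Step 1 and Lemma 2.4, some $\Phi_{\Gamma_{r,s}}$ is injective near $0$. Consider
$$g_t(z)=\Phi\big(R_\Gamma z,\;t(z-R_\Gamma z)\big),\qquad t>0.$$
This map differs from $\Phi_{\Gamma_{1,1/t}}$ by a bi-Lipschitz change of variable fixing $0$. It is therefore regular at $0$ for every $t$, and strongly regular for $t=r/s$. By Lemma 2.3, $g_1=\Phi_\Gamma$ is strongly regular at $0$.

*Step 3. The theorem holds if $\Gamma=G_K$ for a closed convex cone $K$.*

Here $X=\operatorname{span}K$, and $W$ and $X^\perp$ are the lineality spaces of $K$ and $K^\circ$. Let $(x,y)\in\Gamma$ with $z=x+y\notin S$. Then $x\notin W$ or $y\notin X^\perp$.

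Suppose that $x\notin W$. The closed cone generated by $K-x$ lies in $X$ and contains $W+\mathbb Rx$. Its normal cone graph belongs to $\mathcal A$ and has essential dimension less than $m$. The induction hypothesis and Step 2, applied to $\Gamma-(x,y)$, show that $\Phi_\Gamma$ is injective near $z$. If $y\notin X^\perp$, apply the same argument to $\Gamma^{-1}=G_{K^\circ}$.

Thus $\bar g$ is positively homogeneous and locally injective away from $0$. In particular, it vanishes only at $0$. The map $u\mapsto\bar g(u)/\|\bar g(u)\|$ is a local homeomorphism between spheres of dimension $m-1$, hence a covering. We finish as in the piecewise linear theory [21].

If $m\ge3$, the covering has one sheet because the sphere is simply connected. If $m=2$, then $K$ is the sum of $W$ and a planar sector of angle $\alpha\in(0,\pi)$. The map $\bar g$ is linear and invertible on each of four sectors, of angles $\alpha$, $\pi/2$, $\pi-\alpha$ and $\pi/2$. Each image has angle less than $\pi$. The total is less than $4\pi$, so again there is one sheet. Hence $\bar g$ is injective.

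*Step 4. The general case.*

For $p\in\Gamma$, the graph $G_{K(\Gamma-p)}$ belongs to $\mathcal A$ and lies in $X\times Y$. By Step 3 or the induction hypothesis, it defines a homeomorphism. Step 2 shows that $\Phi_\Gamma$ is locally injective everywhere. By (2.3), lifts of line segments have finite length. Lemma 2.2(c) completes the proof. □

We now return to convex sets, beginning at points where the normal vector is zero.

**Theorem 3.4.** *Let $C$ be closed and convex, let $\bar x\in C$, and let $H$ be a $\mathbb V$-valued $C^1$ map defined near $(\bar x,0)$. If*
$$z\longmapsto H(\Pi_Cz,\;z-\Pi_Cz)$$
*is regular at $\bar x$, then it is strongly regular at $\bar x$.*

*Proof.* Translate so that $\bar x=0$, and put $G=G_C$ and $\Phi=H'(0,0)$. By the remark after Lemma 2.2, it suffices to treat $\Phi_G$. Let $\kappa$ and $\delta$ be its constants in Definition 2.1.

Take $(x,y)\in G$ with $\|x+y\|<\delta/2$, and put $\Gamma=G-(x,y)$. Since $\langle x,y\rangle\ge0$, we have $\|x+ty\|<\delta/2$ for $0\le t\le1$. The graph $G$ is invariant under positive scaling of its second component. Hence, with $t=r/s$,
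$$\Gamma_{r,s}=\frac{G-(x,ty)}r,\qquad
\Phi_{\Gamma_{r,s}}(v)=\frac{\Phi_G(x+ty+rv)-\Phi_G(x+ty)}r. \tag{3.4}$$
By (R2), every limit of these maps with $r\to0$ and $t\le1$ is globally $\kappa$-regular. As $\Omega(\Gamma)$ is invariant under rescaling, we get $\Omega(\Gamma)\subseteq\mathcal A(\Phi,\kappa)$. By Theorem 3.3, every graph in $\Omega(\Gamma)$ defines a homeomorphism.

Suppose that $\Pi_C$ is differentiable at $x+y$. The linear maps $\Phi_{\Lambda_{1,s}}$, $s\ge1$, of Lemma 3.2 are among the limits of (3.4), so they are invertible. That lemma gives
$$\operatorname{sign}\det\Phi_G'(x+y)=\sigma(\operatorname{span}C).$$
Thus $\det\Phi_G'$ has a constant nonzero sign almost everywhere near $0$.

Finally, take $x=y=0$. The graphs $G_{r,r}=G_{C/r}$ converge to $G_{K(G)}\in\Omega(G)$, which defines a homeomorphism. By Lemma 2.4, $v\mapsto\Phi_G(rv)/r$ is injective near $0$ for small $r$. □

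**Theorem 3.5.** *Let $C$ be closed and convex, let $F$ be $C^1$, and let $\bar y\in N_C(\bar x)$. If $F_C$ is regular at $\bar x+t\bar y$ for every $t\in[0,1]$, then it is strongly regular at all these points.*

Equivalently, the hypothesis is that $\phi_F$ has the Aubin property at $(q,\bar x)$ for every $q$ between $-F(\bar x)$ and $-F(\bar x)-\bar y$.

*Proof.* Theorem 3.4, with $H(x,y)=F(x)+y$, gives strong regularity at $\bar x$. It therefore holds at $\bar x+t\bar y$ for small $t$.

For $t>0$, the map $h_t=\Pi_C+t(I-\Pi_C)$ is bi-Lipschitz, with inverse $h_{1/t}$, and
$$F_C\circ h_t=F\circ\Pi_C+t(I-\Pi_C).$$
These maps are regular at $\bar x+\bar y$ for $0<t\le1$, and strongly regular there for small $t$. Apply Lemma 2.3. □

*Proof of Theorem 3.1.* The implication (b)⇒(a) is trivial.

(a)⇒(b). By (1.2), (2.1) and local Lipschitz continuity of $F$, the map $F_C$ is regular everywhere. By Theorem 3.5 it is strongly regular everywhere.

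Let $\zeta$ be a local inverse of $F_C$. For nearby $w$ and $w'$, (1.2) gives $x'\in\phi_F(-w')$ with
$$\|x'-\Pi_C\zeta(w)\|\le\kappa\|w'-w\|.$$
The point $x'-F(x')+w'$ is close to $\zeta(w)$ and is mapped to $w'$, so it equals $\zeta(w')$. Hence $\Pi_C\circ\zeta$ is locally $\kappa$-Lipschitz.

If $\gamma$ lifts a line segment, then $\Pi_C\gamma$ is Lipschitz and hence bounded. By (2.1), $\gamma$ is bounded too. Lemma 2.2(c) shows that $F_C$ is a homeomorphism, and (b) follows.

(b)⇒(c). By (2.1), $F_C$ is a homeomorphism with locally Lipschitz inverse. Wherever $\Pi_C$ is differentiable, $M(z)$ is therefore invertible, and the sign of its determinant is the orientation of $F_C$. The identity $\Pi_Cz=\phi_F(-F_C(z))$ gives (3.1).

(c)⇒(b). From the definition of $M(z)$ and (3.1),
$$\|v\|\le\big(1+\kappa+\kappa\|F'(\Pi_Cz)\|\big)\|M(z)v\|. \tag{3.5}$$
Thus $\det M$ is locally bounded away from zero. By Lemma 2.2(b) and Theorem 3.5, $F_C$ is strongly regular everywhere. A local inverse $\zeta$ is bi-Lipschitz, so $\Pi_C\circ\zeta$ has derivative $\Pi_C'M^{-1}$ almost everywhere. By (3.1) it is locally $\kappa$-Lipschitz, and we conclude as in (a)⇒(b). □

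If $C$ is compact, the Q-property is automatic by Brouwer's theorem. For $C^1$ transformations on compact convex sets, Lipschitz continuity alone therefore implies uniqueness.

For linear transformations the criterion simplifies. Let $\mathcal D(C)$ be the closure of the set of all derivatives of $\Pi_C$. It is a compact set of self-adjoint operators, since $\Pi_C$ is a nonexpansive gradient.

**Corollary 3.6.** *Let $C$ be nonempty, closed and convex, and let $L$ be linear. Then $L$ has the Q-property and a Lipschitz solution mapping if and only if*
$$\det(LD+I-D),\qquad D\in\mathcal D(C), \tag{3.6}$$
*is nonzero and of constant sign. In that case both $L$ and $L^T$ have the GUS-property and Lipschitz solution mappings, and the best constant for $\phi_L$ is*
$$\max_{D\in\mathcal D(C)}\|D(LD+I-D)^{-1}\|.$$

*Proof.* Inequality (3.5) passes to $\mathcal D(C)$, which proves necessity. Sufficiency and the formula follow from compactness and Theorem 3.1. Finally,
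$$\det(I+(L-I)D)=\det(I+(L^T-I)D),$$
because $D$ is self-adjoint. □

For $C=\mathbb R^n_+$, the numbers (3.6) are $1$ and the principal minors of $L$. For a polyhedron, the condition is Robinson's coherent orientation [4]. Unlike the general inverse function theorem for semismooth maps [22], the criterion contains no condition on a topological index.

**Corollary 3.7.** *Let $F$ be $C^1$, and let the closed convex set $C$ be $C^2$-cone reducible at the point $\bar x$. For every $\bar y\in N_C(\bar x)$, regularity of $F_C$ at $\bar x+\bar y$ implies strong regularity.*

*Proof.* We follow the reduction of Ma and Sun. By [12, Lemma 2.8], there is a local $C^2$ diffeomorphism $h$ with $h(\bar x)=0$ that carries $C$ locally onto a closed convex cone $K$. Write $\bar y=h'(\bar x)^T\bar v$ with $\bar v\in K^\circ$. The local $C^1$ diffeomorphism
$$(v,u)\longmapsto\big(h^{-1}(u),\;h'(h^{-1}(u))^Tv\big)$$
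carries $G_{K^\circ}$ near $(\bar v,0)$ onto $G_C$ near $(\bar x,\bar y)$. Apply Theorem 3.4 to $K^\circ$ and
$$H(v,u)=F(h^{-1}(u))+h'(h^{-1}(u))^Tv.$$
The resulting map differs from $F_C$ by a local bi-Lipschitz change of variable. □

## 4. Special Transformations on Cones

For Lyapunov transformations on a Euclidean Jordan algebra, [7, Theorem 4.1] shows that the Q-property together with Lipschitz continuity is equivalent to strong monotonicity. This equivalence needs only a symmetric Jacobian and a pointed cone.

**Theorem 4.1.** *Let $K$ be a pointed closed convex cone, let $F=\nabla f$ with $f$ of class $C^2$ near $K$, and let $\kappa>0$. The following are equivalent:*

(a) *$F$ has the Q-property and $\phi_F$ is Lipschitz continuous with constant $\kappa$;*

(b) *$\langle F(x)-F(x'),x-x'\rangle\ge\kappa^{-1}\|x-x'\|^2$ for all $x,x'\in K$.*

*Proof.* The implication (b)⇒(a) is classical. Assume (a) and $K\ne\{0\}$. Put $L=F'(0)$ and $X=\operatorname{span}K$. The normal map $L_K$ is the limit of $(F_C(rv)-F_C(0))/r$ as $r\to0$, where $C=K$. By (R2) and Theorem 3.1, $L$ has the GUS-property.

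Choose $d$ with $\langle d,u\rangle>0$ on $K\setminus\{0\}$. Let $x$ minimize $\langle Lu,u\rangle$ on $\{u\in K:\langle d,u\rangle=1\}$, with value $\mu$. Then $x$ minimizes $\langle Lu,u\rangle-\mu\langle d,u\rangle^2$ on $K$, so $x\in\phi_L(-\mu d)$. If $\mu\le0$, then $0$ would be a second solution. Hence $\mu>0$.

It follows that $\frac12\langle Lu,u\rangle+\langle q,u\rangle$ attains its minimum on $K$, necessarily at the unique point of $\phi_L(q)$. Taking $q=-Lu_0$ with $u_0$ in the relative interior of $K$ shows that $L$ is positive semidefinite on $X$.

At a relative interior point $x$ of $K$ we have $\Pi_K'(x)=P_X$. For $u\in X$, apply (3.1) to $v=u-P_{X^\perp}F'(x)u$. This gives
$$\|u\|\le\kappa\|P_XF'(x)u\|,$$
and by continuity the inequality holds for all $x\in K$. The self-adjoint operators $P_XF'(x)|_X$ thus have no eigenvalue in $(-\kappa^{-1},\kappa^{-1})$. Their eigenvalues are nonnegative at $x=0$, so they are at least $\kappa^{-1}$ throughout $K$. Integration along segments gives (b). □

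On a Euclidean Jordan algebra, $L$ has the *ultra $P$-property* if every principal subtransformation of $\Theta^TL\Theta$ has the $P$-property, for every automorphism $\Theta$ of the cone [7, Definition 2.7]. The next result is an analogue for arbitrary cones.

**Corollary 4.2.** *Let $K$ be a closed convex cone, and let the linear transformation $L$ have the Q-property and a Lipschitz solution mapping on $K$. For every linear automorphism $\Theta$ of $K$, the transformation $\Theta^TL\Theta$ has the GUS-property and a Lipschitz solution mapping on every exposed face of $K$. If $K$ is symmetric, then $L$ has the ultra $P$-property.*

*Proof.* The substitution $x\mapsto\Theta x$ reduces the first claim to $\Theta=I$. Let $y\in K^\circ$. By Lemma 2.5(a), the directional derivative of $\Pi_{K^\circ}$ at $y$ is the projection onto the tangent cone there. Since $\Pi_K=I-\Pi_{K^\circ}$, the directional derivative of $L_K$ at $y$ is $L_{K\cap y^\perp}$. It is globally regular by (R2), and Theorem 3.1 applies.

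On a symmetric cone, the problems on faces are those of the principal subtransformations, and the GUS-property implies the $P$-property [23, Theorem 14]. □

The proof of [7, Theorem 3.8] shows that monotonicity and Lipschitz continuity give the Q-property, so that theorem is a special case. The symmetric cone case of Corollary 4.2 can also be obtained from [9] and [12].

We close with three examples on the hypotheses.

*Example 4.3 (the Q-property).* For $C=\mathbb R_+$ and $F(x)=-x$, the solution set is $\{0,q\}$ if $q\ge0$ and is empty otherwise. It is Lipschitz continuous but not single-valued.

*Example 4.4 (smoothness).* Identify $\mathbb R^2$ with $\mathbb C$, let $C=\mathbb R^2_+$, and set
$$F(re^{i\theta})=re^{5i\theta},\qquad 0\le\theta\le\pi/2.$$
The normal map is the identity outside $C$. It preserves moduli and winds each circle about $0$ twice around itself, stretching arcs by a factor of $1$ or $5$. Segments lift, from any starting point, to paths that are no longer. Hence the Lipschitz transformation $F$ has the Q-property and a Lipschitz solution mapping. Yet every $q\ne0$ has two solutions.

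*Example 4.5 (the segment).* Regularity at both endpoints does not suffice in Theorem 3.5. The following construction is in the spirit of the counterexamples in [12, 24].

For $u=re^{i\theta}\in\mathbb R^2$, let $p(u)=\frac12r^2\cos3\theta$. Its gradient is Lipschitz and has index $-2$ at $0$. For $u\ne0$,
$$\det\nabla^2p=-\tfrac72\cos^23\theta-\tfrac94\sin^23\theta.$$
By Lemma 2.2(b), $\nabla p$ is regular at $0$, but it is not injective near $0$.

Choose $a>0$ so that $\psi(u)=\frac a2\|u\|^2+p(u)$ is convex. Put
$$C=\operatorname{epi}\psi\subset\mathbb R^3,\qquad L=\operatorname{diag}(-a,-a,1),\qquad \bar x=0,\qquad \bar y=(0,0,-1).$$
Points outside $C$ have the form $z=(u+\lambda\nabla\psi(u),\,\psi(u)-\lambda)$ with $\lambda>0$, and $\Pi_Cz=(u,\psi(u))$.

The limiting derivatives of $\Pi_C$ at $0$ are $I$ and $\operatorname{diag}(1,1,0)$. Both give the value $a^2$ in (3.6), so $L_C$ is regular at $0$.

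Near $\bar y$, the coordinates $(u,\lambda)$ are bi-Lipschitz, and
$$L_C(z)=(\nabla p(u),-\lambda)+\big((\lambda-1)\nabla\psi(u),\,\psi(u)\big).$$
The last term has arbitrarily small Lipschitz constant near $(0,1)$. So $L_C$ is regular at $\bar y$, but not strongly regular.

## 5. Concluding Remarks

For continuously differentiable transformations with the Q-property, Lipschitz continuity of the solution mapping implies uniqueness over every nonempty closed convex set in finite dimensions. These transformations are exactly those satisfying the Jacobian condition of Theorem 3.1(c). Structural assumptions on the set, which are needed for the corresponding statement at a single point, play no role in the global one.

The proof uses the linear rate in (1.2) to pass to rescaled limits. It does not decide whether mere continuity of a nonempty-valued solution mapping implies uniqueness over an arbitrary convex set.
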